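# Karma with Guaranteed Shares: Incentive Bounds for Dynamic Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma (Vuppalapati et al., OSDI 2023) divides a resource among $n$ users with time-varying demands, and guarantees each user an $\alpha$ fraction of its fair share. Its incentive guarantees (no gain from over-reporting, at most $1.5\times$ from under-reporting) were proved for $\alpha=0$, and the case $\alpha>0$ was left open. We resolve this case for a divisible resource, equal fair shares, and credits that never run out.

For every $\alpha$, a lying user obtains a useful allocation of at most $1.5U+W$, where $U$ is its allocation when honest and $W$ is the amount it donates without being paid when honest. This contains the original bound, and for $\alpha>0$ the coefficient of $W$ is optimal as $n$ grows. For $\alpha>0$ and $n\ge4$, we show that the worst-case gain of $s\ge1$ colluding users is exactly a factor of $1+(n-s)(n-2\alpha)/(n-\alpha)$, which is at least $n-1$ for a single user. Finally, a one-line change to Karma restores the factor $1.5$ for single users at every $\alpha$.

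## 1 Introduction

Max-min fairness, applied afresh in each time quantum, can treat users with dynamic demands very unequally over time. Karma [1] addresses this with credits, which users earn by lending unused resources and spend by borrowing. A parameter $\alpha\in[0,1]$ specifies how much of its fair share a user can always claim.

The main incentive result of [1] says that over-reporting never increases a user's useful allocation, and that under-reporting increases it by at most $1.5\times$ (or $2\times$ for colluding users). This result assumes $\alpha=0$, whereas the system is evaluated with $\alpha=0.5$ by default. The authors pose $\alpha>0$ as an open question. In 2026, Zahedi and Freeman [3] noted that this case still had no formal analysis, and that even online strategy-proofness was open. The bounds of Fikioris et al. [2] allow guaranteed shares, but they concern a mechanism that ranks users by past allocations. For $\alpha>0$, this is different from ranking them by credits.

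This paper removes the assumption $\alpha=0$. We keep the remaining assumptions of the analysis in [1]: a divisible resource, equal fair shares, and sufficient initial credits. The relevant new quantity is a user's *unpaid donation* $W$, the amount it offers that nobody borrows. We show that the upper bounds of [1] hold for all $\alpha$, with the same constants, after adding the value of $W$ in the honest run. They therefore hold unchanged whenever true total demand never falls below an $\alpha$ fraction of capacity.

We then determine how much a liar can gain in the worst case. For $\alpha>0$ and $n\ge4$, the answer for one user is exactly a factor of $n-\alpha(n-1)/(n-\alpha)$, and over-reporting alone comes arbitrarily close to it. We also find the exact factor for every coalition size. For a single user that only under-reports, and $n\ge5$, we find the factor to within an additive $1$. With the default parameters of [1] ($n=100$, $\alpha=0.5$), the two single-user factors are about $99.5$ and $40$.

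For single users, these large gains come from Karma's rule that the donor with the fewest credits lends first. If donors instead lend in round-robin or fixed order, over-reporting is useless and the factor $1.5$ holds for every $\alpha$.

## 2 Motivation

**Credits do not record allocations.** For $\alpha=0$, a user's credits determine its total past allocation, and the proofs in [1] depend on this. For $\alpha>0$, a donor is paid only when its resources are borrowed. When borrowers are scarce, donors compete for payment, and the poorer donor wins. A user that has spent credits on a lie can thus recover them at the expense of other donors, without giving up anything useful.

**Over-reporting can pay.** Consider three users with fair share $4$ and $\alpha=1$. A user's debt is the amount it has borrowed minus the amount it has lent. Borrowers with less debt are served first, and donors with more debt lend first. In the lying run below, user 1 reports $8$ in the first quantum and is honest afterwards.

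| Quantum | True demands | Debts, honest run | Debts, lying run |
|---|---|---|---|
| 1 | (0, 4, 0) | (0, 0, 0) | (4, 0, −4) |
| 2 | (0, 0, 8) | (−2, −2, 4) | (0, 0, 0) |
| 3 | (0, 8, 0) | (−2, 2, 0) | (−2, 4, −2) |
| 4 | (8, 8, 0) | (2, 2, −4) | (2, 4, −6) |
| 5 | (8, 8, 0) | (4, 4, −8) | (5, 5, −10) |

User 1 obtains $8+6$ useful units when honest and $8+7$ when lying.

## 3 Karma with Guaranteed Shares

### 3.1 Preliminaries

Throughout, $n\ge2$ users share $n$ units of a divisible resource in each of $T$ quanta, so every fair share is $1$. Users start with equal credits and never run out.

In quantum $t$, user $i$ has demand $d_i^t\ge0$ and receives $r_i^t$. Its *useful allocation* is $U_i=\sum_t\min(r_i^t,d_i^t)$. We compare the honest run with a lying run, marked by hats, in which a set $I$ of users reports arbitrary demands $\hat d_i^t\ge0$. All other reports are unchanged, and useful allocations are always measured against true demands. A subscript $I$ denotes a sum over $I$, and $x^+=\max(x,0)$.

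The *incentive ratio* for a class of lies is the least $\rho$ such that $\hat U_I\le\rho U_I$ for all horizons, all demands, and all lies in that class.

### 3.2 Karma design

We recall Algorithm 1 of [1]. In each quantum, user $i$ receives $1-\alpha$ free credits and $\min(d_i,\alpha)$ units. If $d_i<\alpha$, it *donates* $\alpha-d_i$ units. If $d_i>\alpha$, it tries to *borrow* $d_i-\alpha$ units.

Borrowers draw first on donated units and then on the $n(1-\alpha)$ shared units. At every moment, the unsatisfied borrower with the most credits is served, and the remaining donor with the fewest credits lends. Borrowing a unit costs one credit, and lending a unit earns one.

**Charges.** Define the *charge* of user $i$ in a quantum as
$$c_i=\alpha+(\text{amount borrowed})-(\text{amount lent}),$$
and let $C_i^t$ be its total charge after $t$ quanta. Its credits then equal the initial credits plus $t-C_i^t$. Its *unpaid donation* in a quantum is $w_i=c_i-r_i\ge0$, and $W_i=\sum_t w_i^t$. In the honest run, $C_i^T=U_i+W_i$.

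**Three kinds of quanta.** Let $C$ be the vector of total charges before a quantum, let $D=\sum_i d_i$, and write $[x]_a^b=\min(\max(x,a),b)$. The algorithm acts as follows.

| Quantum | Allocation | Charge | Total charge |
|---|---|---|---|
| *Idle*: $D<n\alpha$ | $r=d$ | $c_i=[\lambda-C_i]_{d_i}^{\max(d_i,\alpha)}$ | $n\alpha$ |
| *Balanced*: $n\alpha\le D\le n$ | $r=d$ | $c_i=d_i$ | $D$ |
| *Congested*: $D>n$ | $r=c$ | $c_i=[\lambda-C_i]_{\min(d_i,\alpha)}^{d_i}$ | $n$ |

Here $\lambda$ is any level that gives the stated total. All such levels give the same vectors, which we denote $r(C,d)$ and $c(C,d)$. Unpaid donations occur only in idle quanta.

**Oblivious donor rules.** We also study a modification of Karma. Fix $\pi\in\mathbb R^n$ in advance, and replace $C_i$ by $\pi_i$ in the first row only. For $\pi=0$, donors lend at equal rates (round robin). For widely separated $\pi_i$, they lend in a fixed order. This changes only the line of the algorithm that selects the donor.

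### 3.3 Properties & Guarantees

We state each result with some intuition. Complete proofs are in §A.

**Theorem 1.** *For every $\alpha\in[0,1]$, Karma is Pareto efficient. It is also online strategy-proof [5]: a lie cannot increase a user's useful allocation in the quantum in which it is told.*

This follows quickly from the table. Our first main result extends Lemma 1, and the upper bounds in Lemma 2 and Theorem 3, of [1].

**Theorem 2.** *For every $\alpha\in[0,1]$, every set $I$ of users, and every lie,*
$$
\hat U_I\le\begin{cases}
U_I+W_I&\text{if no member of } I \text{ under-reports},\\
\tfrac32U_I+W_I&\text{if } |I|=1,\\
2U_I+W_I&\text{in general.}
\end{cases}
$$
*The coefficient of $W_I$ is optimal: for any $\alpha>0$ and constants $a\ge0$ and $0\le b<1$, the single-user bound $\hat U_1\le aU_1+bW_1$ fails for all large $n$.*

The term $W_I$ refers to the honest run. It vanishes if true total demand is always at least $n\alpha$, even when the lie itself creates idle quanta. In particular, it vanishes for $\alpha=0$. The proof compares the charges in different runs, and converts charges to allocations only at the end.

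Our second main result gives the worst case over all demands.

**Theorem 3.** *Let $\alpha\in(0,1]$, $n\ge4$, and $1\le s\le n$. Karma's incentive ratio for sets of $s$ users is exactly*
$$1+\frac{(n-s)(n-2\alpha)}{n-\alpha}.$$
*The ratio is the same if the users may only over-report.*

For the upper bound, an outsider can borrow ahead of a coalition member only while it trails that member in total charge. This limits what can be taken from each outsider. For the lower bound, a user over-reports in quanta where it needs nothing, and then uses the donor rule to pass its debt to others. It ends with far more credits than all users but one. Alternating the exceptional user gives the exact constant.

Preventing over-reports does not restore a constant ratio.

**Theorem 4.** *Let $\alpha\in(0,1]$ and $n\ge5$. Karma's incentive ratio $\rho$ for a single user that never over-reports satisfies*
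$$\frac{n-2+\alpha}{2+\alpha}\le\rho\le\frac{n+\alpha}{2+\alpha}.$$

Each unit the user forgoes creates a discrepancy between the charges in the two runs. The user can pass this discrepancy along a chain of other users and profit at every step. A potential function bounds the total profit from such steps.

**Theorem 5.** *Let $\alpha\in[0,1]$, and run Karma with any oblivious donor rule. A single user never loses by replacing all its over-reports with honest reports, and $\hat U_1\le\frac32U_1$ for every lie. For each $\alpha>0$, no smaller constant holds for all $n$ and all oblivious rules.*

Under an oblivious rule, unpaid donations depend only on current reports, so an earlier lie cannot reduce them. This removes the term $W$.

### 3.4 Discussion

**Collusion.** Theorem 5 cannot extend to coalitions when $\alpha>0$. For $s\ge2$, our lower bound in Theorem 3 never requires a choice among donors, so it holds for every donor rule. Paying for all donated units, whether borrowed or not, gives the mechanism of [2], whose ratio for coalitions is at most $2$.

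**Scope.** The lower bounds use carefully chosen demands and lies tailored to future demands. They make no prediction about production workloads. We do not claim that $3/2$ is optimal for round robin in particular.

## 4 Related Work

**Karma and dynamic max-min fairness.** Freeman et al. [4] showed that max-min fairness applied to cumulative allocations is manipulable. Fikioris et al. [2] proved that its single-user ratio lies between $\sqrt2$ and $3/2$, with or without guaranteed shares. Their mechanism charges $c=r$ in every quantum, so it differs from Karma in idle quanta. Theorem 3 shows that their upper bound does not transfer to Karma.

We take three ideas from [1, 2]: the exchange argument in Lemma 2, the potential given by the total positive difference between two runs, and the observation that a second user must share the liar's gain. Theorems 2 and 5 adapt these ideas to charges. Theorems 3 and 4 need different potentials and new constructions. The sum of pairwise distances used for Theorem 4 is a standard measure of dispersion.

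**Other credit mechanisms.** Zahedi and Freeman [3] introduce credit fairness, and give a mechanism that is credit fair, Pareto efficient, and online strategy-proof. Theorem 1 answers their question about Karma in our model. Kash et al. [6] study collusion and sybils in scrip systems, using an equilibrium model with random requests.

## 5 Conclusion

For a divisible resource and equal fair shares, Karma's incentive bounds extend to every $\alpha$ up to the unpaid donations of the honest run. This term can be large: for $n\ge4$, any positive guarantee raises the single-user ratio to at least $n-1$. Choosing donors without consulting their credits brings it back to at most $3/2$. We leave open the case of unequal fair shares, and the exact value in Theorem 4.

## A Proofs

### A.1 Analysis preliminaries

In an idle or congested quantum, $c_i$ is $\lambda-C_i$ clipped to an interval. Hence
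$$
\begin{aligned}
c_i\text{ is below its upper end}&\implies C_i+c_i\ge\lambda,\\
c_i\text{ is above its lower end}&\implies C_i+c_i\le\lambda.
\end{aligned}\tag{1}
$$
The next two lemmas describe the effect of changing a report and of changing the past charges.

**Lemma 1.** *Fix $C$, and obtain $d'$ from $d$ by lowering $d_i$. Let $r,c$ and $r',c'$ be the two outcomes, and let $p=c_i-c_i'$. Then:*

*(a) $0\le p\le r_i-r_i'$, and so $w_i'\ge w_i$.*

*(b) $c_j'\ge c_j$ for all $j\ne i$, and $\sum_{j\ne i}(c_j'-c_j)\le p$.*

*(c) $r_i'=\min(r_i,d_i')$.*

*Proof.* The idle formula remains valid at $D=n\alpha$, and the congested formula at $D=n$. Parts (a) and (b) add over successive decreases of $d_i$. We may therefore assume that one row of the table describes both $d$ and $d'$. The balanced row is immediate.

In the other two rows, the total charge and the other users' intervals are unchanged. Each end of user $i$'s interval falls by an amount between $0$ and $d_i-d_i'$. The other charges are nondecreasing in the level, so they all move in the same direction, by a total of $p$. If $p<0$, then $\lambda'<\lambda$, which gives $c_i'\le c_i$, a contradiction. This proves $p\ge0$ and (b).

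In the congested row, $p=r_i-r_i'$. In the idle row, $p>0$ implies $\lambda'>\lambda$, and so $p\le d_i-d_i'=r_i-r_i'$. This proves (a).

By (a), $r_i'\le\min(r_i,d_i')$, so (c) holds if $r_i'=d_i'$. If $r_i'<d_i'$, then $d'$ is congested, $d_i'>\alpha$, and user $i$'s upper end is not binding. The same level then works for $d$, so $r_i=r_i'$. ∎

For $\Delta\in\mathbb R^n$, define
$$\Psi(\Delta)=\sum_i\Delta_i^+,\qquad \Phi(\Delta)=\sum_{i<j}|\Delta_i-\Delta_j|.$$

**Lemma 2.** *For any $C$, $\hat C$ and $d$, let $\Delta=\hat C-C$ and $\Delta'=\Delta+c(\hat C,d)-c(C,d)$. Then $\sum_i\Delta_i'=\sum_i\Delta_i$, and:*

*(a) If $\Delta_i'>\Delta_i$, then $\Delta_j'\ge\Delta_i'$ for some $j\ne i$.*

*(b) $\Psi(\Delta')\le\Psi(\Delta)$.*

*(c) $\Phi(\Delta')\le\Phi(\Delta)-2|\Delta_1'-\Delta_1|$.*

*Proof.* The total charge depends only on $d$, so the sums agree. If $d$ is balanced, then $\Delta'=\Delta$. Otherwise, let $\theta=\hat\lambda-\lambda$. By (1), a coordinate that increases ends at or below $\theta$, and one that decreases ends at or above $\theta$. This proves (a).

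It also shows that $\Delta'$ arises from $\Delta$ by finitely many transfers between two coordinates, each leaving the giver at least as large as the receiver. For convex $\psi$, such a transfer between $i$ and $j$ does not increase $\psi(\Delta_i)+\psi(\Delta_j)$. Taking $\psi(x)=x^+$ gives (b).

For (c), take $\psi(x)=|x-\Delta_k|$ for each $k\ne i,j$. The remaining term $|\Delta_i-\Delta_j|$ falls by twice the amount transferred, and the transfers total at least $|\Delta_1'-\Delta_1|$. ∎

*Proof of Theorem 1.* We always have $r\le d$ and $\sum_i r_i=\min(D,n)$, which gives Pareto efficiency. By Lemma 1(c), under-reporting cannot increase the current allocation, and over-reporting leaves its useful part unchanged. ∎

### A.2 Proof of Theorem 2 – Upper bounds

Introduce a third run, marked by bars, with reports $\bar d=\min(d,\hat d)$. We compare it with each of the other two.

**Lemma 3.** *Let $e^t=c(\hat C^{t-1},\bar d^t)$. Then*
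$$\hat U_I\le\sum_t\sum_{i\in I}\min(\hat c_i^t,e_i^t)\le\bar C_I^T.$$

*Proof.* The useful allocation of $i\in I$ in quantum $t$ is $\min(\hat r_i^t,\bar d_i^t)$, which is at most $\hat c_i^t$. By Lemma 1(c), it equals the allocation of $i$ when only its own report is lowered to $\bar d_i^t$. This allocation is at most the corresponding charge. By Lemma 1(b), lowering the remaining reports can only raise that charge, which ends at $e_i^t$. This proves the first inequality.

Let $\Delta^t=\hat C^t-\bar C^t$, so that
$$\Delta^t=(\Delta^{t-1}+e^t-\bar c^t)+(\hat c^t-e^t).$$
Lemma 2(b) applies to the first term. By Lemma 1(b), the second term is nonpositive outside $I$. Summing over $t$,
$$\hat C_I^T-\bar C_I^T\le\Psi(\Delta^T)\le\sum_t\sum_{i\in I}(\hat c_i^t-e_i^t)^+ .$$
This rearranges to the second inequality. ∎

**Lemma 4.** *$\bar C_I^T\le C_I^T+U_I$. If $I=\{1\}$, then $\bar C_1^T\le C_1^T+U_1/2$.*

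*Proof.* Now let $e^t=c(C^{t-1},\bar d^t)$ and $\Delta^t=\bar C^t-C^t$. Then
$$\Delta^t=\Delta'+(e^t-c^t),\qquad\text{where }\Delta'=\Delta^{t-1}+\bar c^t-e^t,\tag{2}$$
and Lemma 2 applies to $\Delta'$.

By Lemma 1(b), $\sum_j e_j^t\le\sum_j c_j^t$, and $e_j^t\ge c_j^t$ for $j\notin I$. For $i\in I$, lowering the report of $i$ first and the others afterwards shows that $c_i^t-e_i^t\le r_i^t$. Hence
$$\Psi(e^t-c^t)\le\Psi(c^t-e^t)\le r_I^t.$$
By Lemma 2(b), $\Psi(\Delta^t)\le\sum_{\tau\le t}r_I^\tau$. This proves the first claim.

For $I=\{1\}$, we show by induction that $\Delta_1^t\le\frac12\sum_{\tau\le t}r_1^\tau$. Lemma 1(a) gives $\Delta_1^t\le\Delta_1'$, so we are done if $\Delta_1'\le\Delta_1^{t-1}$. Otherwise, Lemma 2(a) and (b) give
$$2\Delta_1'\le\Psi(\Delta')\le\Psi(\Delta^{t-1})\le\sum_{\tau<t}r_1^\tau.\qquad∎$$

Since $C_I^T=U_I+W_I$, the two lemmas give the second and third bounds of Theorem 2. If nobody under-reports, then $\bar d=d$, and Lemma 3 gives the first. Optimality of the coefficient is proved in §A.6.

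### A.3 Proof of Theorem 3 – Upper bound

From now on, let $q=n-2\alpha$.

Call a quantum *short* if some member of $I$ receives less than its demand in the honest run. The coalition can gain only in short quanta, and these are congested in the honest run. Each outsider $j\notin I$ receives at least $\min(d_j^t,\alpha)$ in the lying run. The coalition's gain in a short quantum is therefore at most $\sum_{j\notin I}(r_j^t-\alpha)^+$.

Fix $j\notin I$, and let $S_j$ be the set of short quanta with $r_j^t>\alpha$. We claim that
$$\sum_{t\in S_j}r_j^t\le U_I.\tag{3}$$
To prove this, let $\varphi^t=\max_{i\in I}(C_i^t-C_j^t)^+$.

First, $\varphi^t\le\varphi^{t-1}+r_I^t$ in every quantum. It suffices to check that $C_i^t>C_j^t$ implies $c_i^t-c_j^t\le r_i^t$. This is clear if $w_i^t=0$. Otherwise the quantum is idle, and $i$ is a donor whose charge is above its lower end. By (1), $C_j^t<C_i^t\le\lambda$, so $c_j^t$ is at its upper end. Thus $c_j^t\ge\alpha\ge c_i^t$.

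Second, let $t\in S_j$, and let $i\in I$ be unsatisfied. By (1), $C_i^t\ge\lambda\ge C_j^t$. Since $c^t=r^t$,
$$\varphi^t=\max_{k\in I}C_k^t-C_j^t\le\varphi^{t-1}+r_I^t-r_j^t.$$
Summing over all quanta proves (3), because $\varphi^0=0\le\varphi^T$.

For $t\in S_j$, the unsatisfied member receives at least $\alpha$, so $r_j^t\le n-\alpha$. Hence $r_j^t-\alpha\le r_j^t\,q/(n-\alpha)$. Applying (3) to each of the $n-s$ outsiders gives
$$\hat U_I-U_I\le\frac{(n-s)q}{n-\alpha}\,U_I.\qquad∎$$

### A.4 Proof of Theorem 3 – Lower bound

For $i\ne1$, define the *lag* $L_i=C_1-C_i$, and likewise $\hat L_i=\hat C_1-\hat C_i$. Each changes by at most $n$ per quantum. We use two kinds of quanta in which all reports are honest and all unmentioned demands are $0$.

- A **solo quantum for $i$** has $d_i=n$. It is balanced, and user $i$ receives and is charged $n$ in both runs.
- A **contest with $i$** has $d_1=d_i=n$. If $L_i\ge q$, the honest run gives $\alpha$ to user 1 and $n-\alpha$ to user $i$. Then $L_i$ falls by $q$ and every other lag rises by $\alpha$. If also $\hat L_i\le-q$, the lying run reverses these two allocations, and user 1 gains $q$.

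**Coalitions.** The case $s=n$ is trivial, so let $I=\{1,\dots,s\}$ with $2\le s<n$.

Begin with many quanta in which members demand $0$ and outsiders demand $\alpha$. Nobody borrows in the honest run, so all lags stay $0$. In the lying run, user 1 reports $0$, user 2 reports $2\alpha$, and the other members report $\alpha$. These reports are balanced, and they lower every outsider's $\hat L_i$ by $\alpha$.

Next, run $m$ solo quanta for user 1. Then, while some outsider has $L_i\ge q$, run a contest with it. This process ends: lags stay nonnegative, and each contest changes the outsiders' total lag by $-q+(n-s-1)\alpha\le-1$. The process does not depend on the length of the opening stage, so we make that stage long enough for user 1 to gain $q$ in every contest.

If outsider $i$ takes part in $N_i$ contests, its final lag is $U_I-N_i(n-\alpha)<q$. The total gain is therefore at least $(n-s)q(U_I-q)/(n-\alpha)$. Letting $m\to\infty$ proves the bound.

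**A single user.** The following lemma replaces the opening stage.

**Lemma 5.** *Let $\alpha>0$, and let $1,j,k$ be distinct users with $L_j\le0$ and $L_k<0$. For every $M$, there is a finite block of quanta in which user 1 has demand $0$, all other users are honest, and at the end:*

- *every $L_i$ has its original value;*
- *$\hat L_i\le-M$ for all $i\notin\{1,k\}$.*

*Proof.* Let $\eta=\min(\alpha,-L_k)$. Users outside $\{1,j,k\}$ demand $\alpha$ throughout. We use three types of quanta.

| Type | $d_1$ | $\hat d_1$ | $d_j$ | $d_k$ |
|---|---|---|---|---|
| A | $0$ | $\alpha+\eta$ | $\alpha$ | $0$ |
| B | $0$ | $0$ | $\alpha+\eta$ | $0$ |
| B′ | $0$ | $0$ | $0$ | $\alpha+\eta$ |

A *pair* is B followed by B′. In the honest run, A changes no lag. In B, user $k$ lends all $\eta$ to $j$, since $C_k\ge C_1+\eta$. Then $C_j\ge C_1+\eta$, so in B′ user $j$ lends all $\eta$ to $k$. Thus a pair restores every lag.

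In the lying run, subtract $\alpha$ from every user's charge in each quantum of the block. This affects no comparison, and the totals of users outside $\{1,j,k\}$ become constant. Let $x,y,z$ be the totals of users $1,j,k$. Their sum $S$ is also constant. The following facts are immediate from the donor rule.

- Type A moves $\eta$ from $z$ to $x$.
- A pair never lowers $y$ or $z$, since $j$ and $k$ each borrow $\eta$ and lend at most $\eta$.
- A pair that starts with $x\ge z+\eta$ lowers $x$ by at least $\eta$.
- If a pair starts with $x\ge\max(y,z)+3\eta$, then user 1 does all the lending, and $(x,y,z)$ changes by $(-2\eta,\eta,\eta)$.

Let $y_0$ be the initial value of $y$, and let $K$ be a positive integer. Repeat A until $x\ge\max(y,z)+3K\eta$. Run $K$ pairs, and then run further pairs while $x\ge z+\eta$. This ends with $y\ge y_0+K\eta$ and $x<z+\eta$, so
$$2x<S-y_0-K\eta+\eta.$$
As $K\to\infty$, the final $x$ tends to $-\infty$ while $y\ge y_0$. A large $K$ proves the lemma. ∎

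Fix $m\ge2$, and run $P=\lceil\sqrt m\,\rceil$ phases. Let $k=2$ in odd phases and $k=3$ in even phases. Each phase has four steps.

1. Run one solo quantum for user $k$ and one for user $4$.
2. Run the block of Lemma 5 with $j=4$.
3. In the first phase only, run $m$ solo quanta for user 1.
4. While some $i\notin\{1,k\}$ has $L_i\ge q$, run a contest with $i$.

Step 4 ends, because the $n-2$ eligible lags are bounded below and each contest changes their sum by $-q+(n-3)\alpha\le-1$. Every phase starts with $L_k,L_4<q<n$, so after step 1 Lemma 5 applies. Steps 3 and 4 depend only on the honest lags, which step 2 preserves. We can therefore choose $M$ so that user 1 gains $q$ in every contest of the phase.

If there are $N$ contests in total, then
$$U_1=mn+N\alpha,\qquad\hat U_1-U_1=Nq.$$
It remains to bound $N$ from below.

A contest changes the sum of all lags by $-q+(n-2)\alpha=-n(1-\alpha)$. The final sum $\Lambda$ thus satisfies
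$$\Lambda/n=m(n-1)-(1-\alpha)N-2P.$$
The sum never increases after the first phase, so it is at least $\Lambda$ at the end of every phase. At that moment all lags other than $L_k$ are below $n$, and so $L_k\ge\Lambda-(n-2)n$.

The next phase brings this lag below $n$ using contests alone, each of which lowers it by less than $n$. That phase therefore has at least $\Lambda/n-n$ contests. Hence $N\ge(P-1)(\Lambda/n-n)$, which rearranges to
$$m(n-1)\le\Big(1-\alpha+\frac1{P-1}\Big)N+2P+n.$$
As $m\to\infty$, this gives $N=\Omega(m)$, and then $\limsup m/N\le(1-\alpha)/(n-1)$. Therefore
$$\liminf_{m\to\infty}\frac{\hat U_1-U_1}{U_1}\ge\frac{q}{\alpha+n(1-\alpha)/(n-1)}=\frac{(n-1)q}{n-\alpha}.$$
Neither construction uses an under-report, so Theorem 3 follows. ∎

### A.5 Proof of Theorem 4 – Upper bound

Here $\hat d=\bar d$, and we use decomposition (2), with $e^t=c(C^{t-1},\hat d^t)$ and $\Delta^t=\hat C^t-C^t$. Define
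$$v^t=r_1(C^{t-1},\hat d^t),\qquad p^t=c_1^t-e_1^t,\qquad\sigma^t=\hat c_1^t-e_1^t,$$
and let $F=\sum_t(r_1^t-v^t)$.

By Lemma 1, $\sum_t p^t\le F$, and the vector $e^t-c^t$ has nonpositive sum and $\ell_1$-norm at most $2p^t$. Adding this vector increases $\Phi$ by at most $2(n-1)p^t$. Lemma 2(c) therefore gives
$$\sum_t|\sigma^t|\le(n-1)F-\tfrac12\Phi(\Delta^T).$$
Since $\sum_j\Delta_j^T\le0$, we have $\Phi(\Delta^T)\ge\sum_j(\Delta_1^T-\Delta_j^T)\ge n\Delta_1^T$. Hence
$$\sum_t\sigma^t=\Delta_1^T+\sum_t p^t\le\tfrac12\Phi(\Delta^T)+F.$$
Adding the two bounds yields $\sum_t(\sigma^t)^+\le nF/2$.

Let $X=\sum_t(\hat r_1^t-v^t)^+$. If $\hat r_1^t>v^t$, then $v^t<\hat d_1^t$. In that case $\hat d^t$ is congested, $v^t\ge\alpha$, and $\hat r_1^t-v^t=\sigma^t\le n$. It follows that $F\ge2X/n$ and $\sum_t v^t\ge\alpha X/n$. Thus
$$U_1=F+\sum_t v^t\ge\frac{2+\alpha}{n}X,\qquad\hat U_1-U_1\le X-F\le\frac{n-2}{n}X.$$
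Together these give $\hat U_1\le\frac{n+\alpha}{2+\alpha}U_1$. ∎

### A.6 Proof of Theorem 4 – Lower bound

Let $n\ge5$ and $\alpha>0$. Write $\delta_i=(\hat C_i-C_i)/q$, so that $\hat L_i=L_i+q(\delta_1-\delta_i)$.

We can lower any lag $L_i$ by any amount with the help of a *spare* user $z\notin\{1,i\}$. To do so, use balanced quanta with $d_i+d_z=n$ and all other demands $0$. These give user 1 nothing, and they change neither $\delta$ nor any lag other than $L_i$ and $L_z$. The spare is user $n$ unless stated otherwise.

We define three moves, where $h$ is a positive integer.

**Take$(i,h)$** requires $L_i\ge hq$ and $\delta_i-\delta_1\ge2h$. Lower $L_i$ to $hq$, so that $\hat L_i\le-hq$, and run $h$ contests with $i$. User 1 receives $h\alpha$ in the honest run and $h(\alpha+q)$ in the lying run. The move transfers $h$ from $\delta_i$ to $\delta_1$.

**Yield$(i,h)$** requires $L_i\ge0$. Lower $L_i$ to $-h(q-2\alpha)$. Run $h$ quanta with $d_1=q$, $d_i=n$, and all other demands $0$, in which user 1 reports $0$. In the honest run, users 1 and $i$ receive $q$ and $2\alpha$ each time, since these allocations leave $L_i\le0$. In the lying run, they receive $0$ and $n$. The move transfers $h$ from $\delta_1$ to $\delta_i$, and raises every lag other than $L_i$ and $L_z$ by $hq$.

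**Lend$(i)$** requires $L_i\ge0$ and $\delta_1-\delta_i\ge2$. Lower $L_i$ to $-q$, so that $\hat L_i\ge q$. Run $K=\lceil q/\alpha\rceil$ quanta with honest reports $d_1=d_i=0$, $d_z=\alpha+q/K$, and all other demands $\alpha$. User $i$ does all the lending in the honest run, and user 1 does all of it in the lying run. The move transfers $1$ from $\delta_1$ to $\delta_i$, gives user 1 no allocation, and adds $K\alpha\le q+1$ to $W_1$.

Every move ends with $L_i=0$ and lowers no other lag except the spare's. Only Lend adds to $W_1$.

**Setup.** We first reach the following target values, with all lags at least $2q$:
$$\delta_1=0,\qquad\delta_i=i\quad(2\le i\le n-3),\qquad\delta_{n-2}=\delta_{n-1}=n.$$
Let $S$ be the sum of these values. For each $i=2,\dots,n-1$, apply Yield with $h$ equal to the target of $i$. Then apply Yield$(2,S)$. Now $\delta_1=-2S$ and $\delta_n=0$.

Apply Take$(n,S)$ with spare $2$, and then Take$(2,S)$. This reaches the targets. Before each of these two moves, and at the end, insert enough solo quanta for user 1 to make the lags as large as required. Solo quanta do not change $\delta$.

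**Cycle.** Repeat the following steps, with $k$ alternating between $n-2$ and $n-1$.

1. For $i=2,\dots,n-3$, apply Take$(i,1)$. This changes $(\delta_1,\delta_i)$ from $(i-2,i)$ to $(i-1,i-1)$.
2. Apply Take$(k,2)$. This changes $(\delta_1,\delta_k)$ from $(n-4,n)$ to $(n-2,n-2)$.
3. For $i=n-3,\dots,2$, apply Lend$(i)$. This changes $(\delta_1,\delta_i)$ from $(i+1,i-1)$ to $(i,i)$.
4. Apply Yield$(k,2)$. This changes $(\delta_1,\delta_k)$ from $(2,n-2)$ to $(0,n)$.

The cycle restores $\delta$. Between moves, the lags of users $2,\dots,n-1$ are nonnegative. Step 4 raises all of them except $L_k$ to at least $2q$, so the next cycle is valid.

In each cycle, user 1 receives $(n-2)(\alpha+q)$ in the lying run and $(n-2)\alpha+2q$ in the honest run. The gain is $(n-4)q$, and the honest allocation is at most $(2+\alpha)q$ because $q\ge n-2$. Over many cycles the setup becomes negligible, so
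$$\rho\ge1+\frac{n-4}{2+\alpha}=\frac{n-2+\alpha}{2+\alpha}.\qquad∎$$

**Optimality in Theorem 2.** Each cycle adds at least $(n-2)q$ to $\hat U_1$, at most $3q$ to $U_1$, and at most $(n-4)(q+1)$ to $W_1$. For fixed $a$ and $b<1$, and all large $n$,
$$(n-2)q>3aq+b(n-4)(q+1).$$
Enough cycles then give $\hat U_1>aU_1+bW_1$. ∎

### A.7 Proof of Theorem 5

**Upper bound.** The proof of Lemma 1 is unchanged when $\pi$ replaces $C$ in the idle row. Lemma 2 also holds, because now $\Delta'=\Delta$ in idle quanta. Hence Lemmas 3 and 4 hold as well. In addition, $w_1$ now depends only on the current reports.

Let $e^t=c(\hat C^{t-1},\bar d^t)$, as in Lemma 3. By Lemma 1(c), the useful allocation of user 1 in quantum $t$ of the lying run is
$$r_1(\hat C^{t-1},\bar d^t)=e_1^t-\bar w_1^t.$$
By Lemma 1(a), $e_1^t\le\hat c_1^t$. Lemma 3 therefore gives
$$\hat U_1\le\bar C_1^T-\bar W_1=\bar U_1,$$
so removing all over-reports never hurts. Lemma 1(a) also gives $\bar W_1\ge W_1$. By Lemma 4,
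$$\bar U_1\le C_1^T+\tfrac12U_1-W_1=\tfrac32U_1.$$

**Lower bound.** Let $\alpha>0$ and $n\ge5$, and let donors lend in a fixed order with user 2 last. Put $H=2^{n-2}$.

Run quanta with $d_1=\eta\le\alpha$, $d_n=n\alpha-\eta$, and all other demands $0$, choosing the values of $\eta$ to sum to $Hq$. These quanta are balanced in the honest run. In the lying run, user 1 reports $0$, and the only unpaid donation in each quantum is an amount $\eta$ from user 2. Afterwards,
$$\delta_1=-H,\qquad\delta_2=H,\qquad\delta_i=0\ \ (i\ge3),\qquad L_i=Hq\ \ (2\le i\le n-1).$$

Take uses no idle quanta, so it is still available. Apply Take$(i,2^{n-i})$ for $i=3,\dots,n-1$. Each move halves $\delta_1$, which ends at $-2$. Finally, apply Take$(2,H/2)$.

There are $N=3H/2-2$ contests in total, so
$$\frac{\hat U_1}{U_1}=\frac{N(q+\alpha)}{Hq+N\alpha}\longrightarrow\frac32\qquad\text{as }n\to\infty.\qquad∎$$
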